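# SHARP LIMITS OF INTERPOLATED POLICY GRADIENTS WITH MONOTONE CRITICS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The multi-agent interpolated policy gradient gives weight $\nu$ to a factorized critic, and its known bias bounds are linear in $\nu$. This paper asks what $\nu$ controls about the learned policy. We study the expected gradient flow in one-step cooperative games with $n$ agents and binary actions, where a monotone (QMIX) critic is fitted exactly by on-policy least squares. With independent parameters and a small exploration floor, every continuous curve $R:[0,1]\to[0,1]$ with $R(0)=1$ is, to any accuracy, the long-run return as a function of $\nu$ in a single nearly additive game with many agents, from every initialization. With one shared parameter, the return can fall by at most $\pi\nu\delta\sqrt n$, where $\delta$ bounds the critic's root-mean-square error, and the constant $\pi$ is optimal. In that setting, the smallest weight that can cost half of the reward range is $\Theta(n^{-1/2})$.

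## 1 INTRODUCTION

Policy gradient estimates in cooperative multi-agent reinforcement learning (MARL) become noisy when there are many agents. A common remedy is a factorized critic, which may be additive (Sunehag et al. (2017); Wang et al. (2020)) or may mix individual utilities monotonically (Rashid et al. (2020b); Peng et al. (2021)).

*Multi-Agent Interpolated Policy Gradients* (Anonymous, hereafter the MAIPG paper) combines the two sources of information. It gives weight $1-\nu$ to the unbiased gradient and weight $\nu$ to the gradient of a factorized critic, by default QMIX. Its Propositions 3 and 4 bound the gap between the true and interpolated objectives by a multiple of $\nu$. Its Appendix F asks whether an intermediate weight can lead to worse solutions than both endpoints, and finds this to be rare in small matrix games.

Those bounds compare two objectives at one policy. The natural improvement would be a guarantee on the policy that is learned. One might hope that the final return varies in an orderly way with $\nu$, or that an accurate critic with a small weight costs little. Earlier negative results do not settle this, since they concern greedy actions or unfavorable initializations (Appendix A).

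In this paper, we determine how far such guarantees can go for the expected update in one-step binary-action games with exact least-squares critics. We first give two constraints on the gradient of a monotone critic. We then show that, for large teams of agents, they are essentially the only constraints on team-level gradients (Section 4.1). Consequently, with independent parameters and a small exploration floor, the long-run return can approximate any continuous function of $\nu$ that is optimal at $\nu=0$ (Section 4.2). With one shared parameter, we prove a bound on the loss of return that is linear in $\nu$, and show that its factor $\pi\sqrt n$ is optimal (Section 4.3). An additive critic gives the exact gradient in all of our examples.

## 2 BACKGROUND

### 2.1 PRELIMINARIES

A game has $n$ agents, joint actions $a\in\{0,1\}^n$ and a common reward $r(a)$. It lasts one step, so the Q-function of every policy is $r$. Agent $i$ independently plays $1$ with probability $p_i\in(0,1)$, and $v_i=p_i(1-p_i)$. Expectations and the norm $\|f\|=(\mathbb E f^2)^{1/2}$ refer to the current policy $p$. The return is $J(p)=\mathbb E r$. The symbol $\pi$ always denotes the number.

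Let $D_if$ be the change in $f$ when $a_i$ goes from $0$ to $1$. The policy gradient of $f$ is

$$g_i(f)=\frac{\partial\,\mathbb E f}{\partial p_i}=\mathbb E D_if=\frac{\mathbb E[(a_i-p_i)f]}{v_i}.\tag{1}$$

The functions $a_i-p_i$ are orthogonal, so Bessel's inequality and Cauchy–Schwarz give

$$\sum_i v_i\,g_i(f)^2\le\|f\|^2,\qquad \sum_i|g_i(f)|\le\Big(\sum_i v_i^{-1}\Big)^{1/2}\|f\|.\tag{2}$$

For $x\in[0,1]$ we write $x^+=x$ and $x^-=1-x$. Positive parts are written $(x)_+$.

### 2.2 MONOTONE VALUE FACTORIZATION

In QMIX, each agent's utility decides which of its two actions is preferred. Accordingly, a *monotone class* is a union $\mathcal Q$ of closed convex cones $\mathcal Q_\sigma$, one for each $\sigma\in\{+,-\}^n$, with the following properties.

- **(Q1)** Every $f\in\mathcal Q_\sigma$ satisfies $\sigma_iD_if\ge0$ for all $i$.
- **(Q2)** $\mathcal Q_\sigma$ contains the constants and the product $\prod_{i\in e}a_i^{\sigma_i}$ for every set $e$ of agents.
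- **(Q3)** If $f\in\mathcal Q_\sigma$ and $\sigma'$ agrees with $\sigma$ on a set $I$, then $\mathbb E[f\mid a_I]\in\mathcal Q_{\sigma'}$ under every policy.

The class of all monotone mixtures (Rashid et al. (2020a)) is one example. Another is the closure of the usual QMIX networks, with one ELU hidden layer, nonnegative weights and unrestricted width. Indeed, the product in (Q2) is the limit of $t^{-1}\mathrm{ELU}(t(\sum_{i\in e}a_i^{\sigma_i}-|e|+1))$ as $t\to\infty$, and the operation in (Q3) averages networks with shifted biases. All our results hold for every monotone class.

Following equation (14) of the MAIPG paper, a *critic* at $p$ is any

$$\hat Q\in\arg\min_{f\in\mathcal Q}\|r-f\|,\qquad\text{with error }\ \delta(p)=\|r-\hat Q\|.\tag{3}$$

In comparison, the least-squares additive fit is $\mathbb Er+\sum_ig_i(r)(a_i-p_i)$, and its gradient is exact. This is compatible function approximation (Sutton et al. (1999); Proposition 5 of the MAIPG paper).

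### 2.3 INTERPOLATED POLICY GRADIENT

The expected update with weight $\nu\in[0,1]$ is

$$G_i=(1-\nu)\,g_i(r)+\nu\,g_i(\hat Q).\tag{4}$$

The critic term is taken in score-function form, which equation (11) of the MAIPG paper identifies with the reparameterized gradient. It also equals the action-gradient of the multilinear extension of $\hat Q$ at the mean action. We do not model sampling noise, PPO clipping, Gumbel-Softmax relaxation error, or differentiation at the most likely action.

We consider two parameterizations.

- **Independent parameters.** Here $p_i=\kappa+(1-2\kappa)/(1+e^{-\theta_i})$ and $\dot\theta_i=(dp_i/d\theta_i)G_i$. The constant $\kappa\in(0,1/2)$ is an exploration floor, as in Foerster et al. (2018).
- **One shared parameter.** Here every $p_i$ equals $p=1/(1+e^{-\theta})$, and $\dot\theta=p(1-p)\sum_iG_i$.

The critic need not be unique. A *trajectory* is a locally absolutely continuous solution that uses, at almost every time, a convex combination of the critics' gradients. The right-hand side is then bounded and upper semicontinuous, with nonempty compact convex values. Hence trajectories exist for all time from every starting point (Aubin & Cellina (1984)).

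## 3 METHOD

In this section, we construct games in which the true gradient and the critic's gradient can be prescribed separately.

### 3.1 RARE BONUSES AND THEIR PRICE

Suppose that a team earns a bonus whenever all members of certain groups play $1$, and that each group does so rarely. Charge the team a price that depends only on its mean action and cancels the expected bonus. The true gradient barely changes. However, the bonus has far more variance than the price, and a critic that increases in the actions cannot fit both. We will prove that least squares keeps the bonus and discards almost the whole price. The main difficulties are to obtain this for all policies at once and to control all $2^n$ orientations $\sigma$.

### 3.2 THE REWARD FUNCTION

Split $n=km$ agents into teams $I_1,\dots,I_k$ of size $m$. Define

$$y_j=\frac1m\sum_{i\in I_j}a_i,\qquad z_j=\mathbb Ey_j .$$

The inputs are a function $h:[0,1]^k\to\mathbb R$, which will determine the true gradient, and a field $F:[0,1]^k\to\mathbb R^k$, which will determine the critic's gradient.

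Let $\lambda=(1-\kappa)^{-1/5}$ and $Z_s=[s\lambda^{-4},s\lambda^{-1}]$. Fix a finite set $S\subset(0,1]$ such that the interiors of the intervals $Z_s$, $s\in S$, cover $[\kappa,1-\kappa]$. Fix Lipschitz functions $\chi_s:[0,1]\to[0,1]$ that vanish outside $Z_s$ and sum to one on $[\kappa,1-\kappa]$.

Let $b$ be a large integer. For each $s\in S$, Lemma 1 provides a list $H_s$ of $\lceil ms^{-b}\rceil$ subsets of $\{1,\dots,m\}$, each of size $b$. For $x\in\{0,1\}^m$, put

$$W_s(x)=\frac1{|H_s|}\sum_{e\in H_s}\prod_{i\in e}x_i,\qquad U_s(x)=\operatorname{clip}_{1/b}\Big(W_s(x)^{1/b}-\frac1m\sum_ix_i\Big),$$

where $\operatorname{clip}_t$ is the projection onto $[-t,t]$. Thus $U_s$ is a bonus minus its price. The reward is

$$r(a)=h(y)+\sum_{j=1}^k\ \sum_{\sigma=\pm}\ \sum_{s\in S}\big(\sigma F_j(y)\big)_+\,\chi_s(y_j^\sigma)\,U_s\big(a_{I_j}^\sigma\big).\tag{5}$$

## 4 THEORETICAL ANALYSIS

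This section first describes the gradients that a monotone critic can have, and then derives the consequences for the two parameterizations. All proofs are in Appendix B.

### 4.1 THE GRADIENTS OF A MONOTONE CRITIC

**Proposition 1** (Two constraints). *In every game and at every policy, every critic satisfies*

$$g_i(\hat Q)\big(g_i(\hat Q)-g_i(r)\big)\ge0\ \text{ for all }i,\qquad \sum_iv_i\big(g_i(\hat Q)-g_i(r)\big)^2\le\delta(p)^2 .$$

The critic may therefore exaggerate, erase or reverse an agent's gradient, but it never reports a value strictly between zero and the truth. Our main technical result is a converse. Call $(h,F)$ *$M$-regular* if $h\in C^2$ and $M$ bounds the first and second partial derivatives of $h$, the values $|F_j|$, and the Lipschitz constants of the $F_j$.

**Proposition 2** (Prescribing both gradients). *Fix $k$, $\kappa$, $M$ and $\eta>0$. For a suitable $b$, all sufficiently large $m$, and every $M$-regular pair $(h,F)$, the reward (5) satisfies $\max_a|r(a)-h(y)|\le\eta$. Moreover, the following hold at every $p\in[\kappa,1-\kappa]^n$.*

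*(a) For every team $j$,*

$$\sum_{i\in I_j}\big|g_i(r)-\partial_jh(z)/m\big|\le\eta .$$

*(b) Call team $j$ admissible at $z$ if $|F_j(z)|\ge\eta$ and $F_j(z)(F_j(z)-\partial_jh(z))\ge0$. For every admissible team and every critic,*

$$\sum_{i\in I_j}\big|g_i(\hat Q)-F_j(z)/m\big|\le\eta .$$

*(c) The critic's error satisfies*

$$\delta(p)\le\Big(\sum_j\sum_{i\in I_j}v_i\Big(\frac{F_j(z)-\partial_jh(z)}m\Big)^2\Big)^{1/2}+\frac\eta{\sqrt m}.$$

Apart from the margin $\eta$, admissibility is the first constraint of Proposition 1 for the prescribed gradients. The leading term in (c) is the least error that the second constraint allows for them. Members of a team need not have the same policy.

### 4.2 THE RETURN AS A FUNCTION OF THE WEIGHT

**Proposition 3** (Arbitrary return curves). *Let $R:[0,1]\to[0,1]$ be continuous with $R(0)=1$, and let $\varepsilon>0$. For every sufficiently small $\kappa>0$, and then all sufficiently large even $n$, there is a game with the following properties. Its rewards lie in $[0,1]$ and are uniformly within $\varepsilon$ of an additive function. With independent parameters, for every $\nu\in[0,1]$, every trajectory from every initialization satisfies*

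$$\limsup_{t\to\infty}\big|J(p(t))-R(\nu)\big|\le\varepsilon .$$

For example, take $R(0)=R(1)=1$ and $R=0$ on $[0.01,0.99]$. Both endpoint methods then reach nearly the best return from everywhere. Every weight in $[0.01,0.99]$ leads to nearly the worst return, even from a nearly optimal start. This answers the worst-case form of the question in Appendix F of the MAIPG paper. Likewise, success at finitely many tested weights gives no guarantee at any other weight.

### 4.3 SHARP PERFORMANCE BOUNDS UNDER PARAMETER SHARING

**Proposition 4** (Loss of return). *With one shared parameter, every trajectory with $\delta(p(t))\le\delta$ for $t\in[0,T]$ satisfies*

$$J(p(T))\ge J(p(0))-\pi\nu\delta\sqrt n .$$

The proof uses only the size of the critic's error, so it also covers an adversarial critic. The next result shows that the exact least-squares critic can do as much damage.

**Proposition 5** (The constant $\pi$ is optimal). *For every $\varepsilon\in(0,1/2)$ there are $\kappa\in(0,1/2)$ and $C>0$ with the following property. Whenever $C/\sqrt n\le\nu\le1$, there is an $n$-agent game with rewards in $[0,1]$ such that, with one shared parameter:*

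*(a) $J$ is nonincreasing in $p$, with $J(\kappa)\ge1-\varepsilon$ and $J(1-\kappa)\le\varepsilon$;*

*(b) $\delta(p)\le(1+\varepsilon)/(\pi\nu\sqrt n)$ for all $p\in[\kappa,1-\kappa]$;*

*(c) every trajectory started at $p=\kappa$ increases to $1-\kappa$ in finite time, and never falls below $1-\kappa$ afterwards.*

For fixed $\nu>0$, the critic's error thus tends to zero as $n$ grows, while almost the entire return is lost.

The two propositions also locate the critical weight. Let $\nu_n^*$ be the infimum of the weights at which some shared-parameter trajectory loses return $1/2$ in some game with rewards in $[0,1]$. The constant critic $1/2$ shows that $\delta(p)\le1/2$. Taking $\varepsilon=1/4$ in Proposition 5 gives, for all large $n$,

$$\frac1{\pi\sqrt n}\le\nu_n^*\le\frac C{\sqrt n}.$$

## 5 CONCLUSION AND FUTURE WORKS

In the model studied here, a bias bound that is linear in $\nu$ does not make the learned return behave in an orderly way. With independent parameters and many agents, the return can approximate any continuous curve that starts at the optimum. With one shared parameter, a linear guarantee holds with the optimal factor $\pi\sqrt n$.

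These are worst-case results, and they are consistent with the objective bounds and experiments of the MAIPG paper. Our games need very many agents, and we have not optimized that number. Finding the smallest examples and treating mixing networks of fixed width remain open.

## REFERENCES

Anonymous. Multi-agent interpolated policy gradients. Manuscript.

J.-P. Aubin and A. Cellina. *Differential Inclusions*. Springer, 1984.

M. Ben-Or and N. Linial. Collective coin flipping, robust voting schemes and minima of Banzhaf values. FOCS, 1985.

S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

J. Foerster et al. Counterfactual multi-agent policy gradients. AAAI, 2018.

S. Gu et al. Interpolated policy gradient: Merging on-policy and off-policy gradient estimation for deep reinforcement learning. NeurIPS, 2017.

C. Nota and P. S. Thomas. Is the policy gradient a gradient? AAMAS, 2020.

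B. Peng et al. FACMAC: Factored multi-agent centralised policy gradients. NeurIPS, 2021.

T. Rashid, G. Farquhar, B. Peng and S. Whiteson. Weighted QMIX. NeurIPS, 2020a.

T. Rashid et al. Monotonic value function factorisation for deep multi-agent reinforcement learning. JMLR, 2020b.

T. Robertson, F. T. Wright and R. L. Dykstra. *Order Restricted Statistical Inference*. Wiley, 1988.

P. Sunehag et al. Value-decomposition networks for cooperative multi-agent learning. arXiv:1706.05296, 2017.

R. S. Sutton et al. Policy gradient methods for reinforcement learning with function approximation. NeurIPS, 1999.

M. Talagrand. How much are increasing sets positively correlated? Combinatorica, 1996.

L. Tao et al. Breakthrough the suboptimal stable point in value-factorization-based multi-agent reinforcement learning. arXiv:2604.05297, 2026.

Y. Wang et al. DOP: Off-policy multi-agent decomposed policy gradients. arXiv:2007.12322, 2020.

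J. Ye et al. Towards global optimality in cooperative MARL with the transformation and distillation framework. arXiv:2207.11143, 2022.

## A RELATED WORKS

**Value factorization methods**. Rashid et al. (2020a) model QMIX as a least-squares projection and show that it can select the wrong greedy action. Ye et al. (2022) prove that multi-agent policy gradients and value decomposition can converge to suboptimal policies from certain initializations. Proposition 3 holds from every initialization, in a game that the plain policy gradient nearly solves. Tao et al. (2026) show that a worst joint action of a fixed nonconstant game is unstable for ideal QMIX under sufficiently small centralized exploration. Our agents explore independently, and the floor is fixed before the game is chosen.

**Policy gradient methods**. Gu et al. (2017) introduced interpolation and bounded the bias of its objective. The MAIPG paper, which is the closest work to ours, develops such bounds for factorized critics. Wang et al. (2020) establish policy improvement for additive critics. Nota & Thomas (2020) show that a biased update can approach the worst policy, with the bias coming from an omitted discount factor.

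**Monotone functions**. The sign constraint in Proposition 1 follows from the standard optimality condition of isotonic regression (Robertson et al. (1988)). The idea of using rare conjunctions to build monotone functions with a small linear part comes from the tribes of Ben-Or & Linial (1985) and the random formulas of Talagrand (1996). The constant $\pi$ is the classical Fisher–Rao length of the Bernoulli family.

## B OMITTED PROOFS

### B.1 OMITTED PROOFS IN SECTION 4.1

*Proof of Proposition 1.* Let $\hat Q\in\mathcal Q_\sigma$. By (Q2), $\hat Q+t\sigma_i(a_i-p_i)\in\mathcal Q_\sigma$ for $t\ge0$. Differentiating the squared error at $t=0$ gives $\sigma_i(g_i(\hat Q)-g_i(r))\ge0$. By (Q1), $\sigma_ig_i(\hat Q)\ge0$. Multiplying gives the first claim. The second is (2) applied to $\hat Q-r$. $\square$

Below, constants in $O(\cdot)$ depend only on $k,\kappa,M,\eta$, and constants in $O_b(\cdot)$ may also depend on $b$. We first take $b$ large and then $m$ large. We write $p_e=\prod_{i\in e}p_i$.

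We use two standard inequalities (Boucheron et al. (2013)).

- *Bernstein.* An average of $N$ i.i.d. variables in $[0,A]$ with mean $\mu$ deviates from $\mu$ by at least $t$ with probability at most $2\exp(-Nt^2/(2A\mu+2At/3))$.
- *Bounded differences.* If changing the $i$-th of several independent inputs changes a function by at most $c_i$, then it deviates from its mean by at least $t$ with probability at most $2\exp(-2t^2/\sum_ic_i^2)$.

**Lemma 1.** *The lists $H_s$ can be chosen so that, for every $p\in[\kappa,1-\kappa]^m$ whose average $z$ lies in $Z_s$, the function $W=W_s$ satisfies:*

*(i) $\sum_i\big|g_i(W)/(bz^{b-1})-1/m\big|=O(1/b)$ and $\mathbb EW=z^b(1+O(1/b))$;*

*(ii) $\sum_{e\in H_s}p_e\le4m\lambda^{-b}$;*

*(iii) $\mathbb E(W-\mathbb EW)^4=O_b(m^{-2})$.*

*Proof.* Draw the $N=\lceil ms^{-b}\rceil$ sets independently and uniformly. For a fixed $p$ and $I\subseteq\{1,\dots,m\}$, consider

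$$Y_I(p)=\sum_{i\in I}g_i(W)=\frac1N\sum_{e\in H_s}\ \sum_{i\in e\cap I}p_{e\setminus\{i\}} .$$

This is an average of i.i.d. variables in $[0,b(1-\kappa)^{b-1}]$. Their mean is $bz^{b-1}|I|/m+O_b(1/m)$, because $b$ draws with replacement are distinct with probability $1-O_b(1/m)$. In particular, the mean is at most $2bz^{b-1}$. For $z\in Z_s$ we have $z/((1-\kappa)s)\ge\lambda$. By Bernstein's inequality, a deviation of $z^{b-1}$ has probability at most

$$2\exp\Big(-\frac N{5b^2}\Big(\frac z{1-\kappa}\Big)^{b-1}\Big)\le2\exp\Big(-\frac{m\lambda^{b-1}}{5b^2}\Big).$$

Cut $[\kappa,1-\kappa]$ into $O(b^2)$ intervals whose endpoints have ratio at most $1+b^{-2}$. In each product cell containing a policy with average in $Z_s$, select one such policy. There are $\exp(O(m\log b))$ pairs of a selected policy and a set $I$. For large $b$, with probability at least $3/4$, none of these pairs has the above deviation.

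Both $Y_I(p)$ and $z^{b-1}$ are homogeneous polynomials in $p$ of degree $b-1$ with nonnegative coefficients. Within a cell, they therefore vary by a factor $1+O(1/b)$. It follows that

$$Y_I(p)=bz^{b-1}\big(|I|/m+O(1/b)\big)$$

for all the policies in the lemma and all $I$. Apply this to the set where $g_i(W)>bz^{b-1}/m$ and to its complement. This proves the first part of (i). The second part follows from Euler's identity $b\,\mathbb EW=\sum_ip_ig_i(W)$.

For (ii), we have $\sum_ep_e=N\,\mathbb EW\le4m(z/s)^b\le4m\lambda^{-b}$.

For (iii), let $d_i$ count the sets containing $i$. It is binomial with mean $Nb/m=O_b(1)$. By Markov's inequality, $\sum_id_i^2=O_b(m)$ with probability at least $3/4$. Changing the $i$-th action changes $W$ by at most $d_i/N$, so integrating the bounded differences inequality gives (iii) for every $p$. The two good events intersect, which proves the lemma. $\square$

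Now fix $p\in[\kappa,1-\kappa]^n$ and write $B_j=F_j(z)-\partial_jh(z)$.

**Lemma 2.** *The reward (5) has the form*

$$r=c+\sum_jr_j+\Delta,\qquad r_j=f_j-B_j(y_j-z_j),\qquad\|\Delta\|=O\Big(\frac1{b\sqrt m}\Big),\tag{6}$$

*where $c$ is constant and $\mathbb Ef_j=0$. With $\sigma$ the sign of $F_j(z)$, the function $f_j$ is a constant plus a positive combination of the products $\prod_{i\in e}a_i^\sigma$ over a list $H$ of $b$-subsets of $I_j$. The list is empty if $F_j(z)=0$. Moreover,*

$$\sum_{i\in I_j}\big|g_i(f_j)-F_j(z)/m\big|=O(1/b),\qquad\sum_{e\in H}\prod_{i\in e}p_i^\sigma=O(m\lambda^{-b}).\tag{7}$$

*Proof.* Since $\mathbb E|y-z|^4=O(m^{-2})$, replacing $h(y)$ by its linearization at $z$ costs $O(1/m)$ in norm. The coefficients of the $U_s$ in (5) are $O(1)$-Lipschitz in $y$, and $|U_s|\le1/b$. Replacing $y$ by $z$ in these coefficients therefore costs $O(1/(b\sqrt m))$.

In each remaining nonzero term, $\sigma$ is the sign of $F_j(z)$ and $z_j^\sigma\in Z_s$. Hence Lemma 1 applies to $W=W_s(a_{I_j}^\sigma)$. With $w=\mathbb EW$, it gives $w^{1/b}-z_j^\sigma=O(b^{-2})$. The clip is thus inactive on a neighborhood of $(w,z_j^\sigma)$ whose radius depends only on $b$ and $\kappa$. Taylor's theorem near this point and boundedness elsewhere give

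$$U_s=(w^{1/b}-z_j^\sigma)+L_s-\sigma(y_j-z_j)+O_b\big((W-w)^2+(y_j-z_j)^2\big),\tag{8}$$

where $L_s=b^{-1}w^{1/b-1}(W-w)$. By Lemma 1(iii), the remainder has norm $O_b(1/m)$, which is at most $1/(b\sqrt m)$ for large $m$.

Set $f_j=|F_j(z)|\sum_s\chi_s(z_j^\sigma)L_s$. The weights $\chi_s(z_j^\sigma)$ sum to one, so (6) follows. Lemma 1(i) gives $\sum_{i\in I_j}|\sigma g_i(L_s)-1/m|=O(1/b)$. Together with Lemma 1(ii), this proves (7). $\square$

The next lemma shows that any monotone fit as good as the bonus $f_j$ has almost the same gradient.

**Lemma 3.** *Let team $j$ be admissible at $z$. Let $q$ be a function of $a_{I_j}$ that is monotone in each coordinate, in either direction. If*

$$\|r_j-q\|^2\le\|r_j-f_j\|^2+O\big(1/(bm)\big),$$

*then $\sum_{i\in I_j}|g_i(q)-g_i(f_j)|=O(b^{-1/4})$.*

*Proof.* After relabeling the team's actions if necessary, we have $F_j(z)\ge\eta$ and $B_j\ge0$. All sums over agents are over $I_j$. Put $u=q-f_j$. The hypothesis reads

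$$\|u+B_j(y_j-z_j)\|^2\le B_j^2\|y_j-z_j\|^2+O\big(1/(bm)\big).$$

This gives $\|u\|=O(m^{-1/2})$. Expanding the square and using (1) also gives

$$\|u\|^2\le\frac{2B_j}m\sum_iv_i\big(-g_i(u)\big)_++O\Big(\frac1{bm}\Big).\tag{9}$$

Let $\phi_i$ be the indicator that some $e\in H$ containing $i$ has all its other members playing $1$. It does not depend on $a_i$, and $D_if_j$ vanishes where $\phi_i=0$. Put $\tau_i=\mathbb E[\phi_iD_iu]$. By (1),

$$\sum_iv_i|\tau_i|=\mathbb E[u\Psi],\qquad\Psi=\sum_i\operatorname{sign}(\tau_i)(a_i-p_i)\phi_i .$$

We bound $\|\Psi\|$. For $i\ne l$, averaging first over $a_i$ and $a_l$ gives

$$\mathbb E\big[(a_i-p_i)\phi_i\,(a_l-p_l)\phi_l\big]=v_iv_l\,\mathbb E[D_l\phi_i\,D_i\phi_l].$$

Both differences lie in $\{0,1\}$. The event $D_l\phi_i=1$ requires a set $e\ni i,l$ whose other members all play $1$. Since $v_iv_l\le p_ip_l$, the displayed quantity lies between $0$ and $\sum_{e\ni i,l}p_e$. Likewise, the diagonal term $v_i\mathbb E\phi_i$ is at most $\sum_{e\ni i}p_e$. Therefore $\|\Psi\|^2\le b^2\sum_{e\in H}p_e$, and (7) yields

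$$\sum_i|\tau_i|=O(b\lambda^{-b/2})=O(1/b).\tag{10}$$

Next, observe that $\mathbb E[\phi_iD_iq]=g_i(f_j)+\tau_i$. If this number is positive, then $D_iq$ is positive somewhere. Monotonicity then forces $D_iq\ge0$ everywhere. Thus $g_i(q)\ge\mathbb E[\phi_iD_iq]$, which means $-g_i(u)\le|\tau_i|$.

Every other agent satisfies $|g_i(f_j)-F_j(z)/m|+|\tau_i|\ge\eta/m$. By (7) and (10), there are $O(m/b)$ such agents. By (2), $\sum_ig_i(u)^2=O(1/m)$. Cauchy–Schwarz shows that these agents contribute $O(b^{-1/2})$ to $\sum_i|g_i(u)|$.

Altogether, $\sum_i(-g_i(u))_+=O(b^{-1/2})$. Now (9) gives $\|u\|^2=O(b^{-1/2}/m)$, and (2) completes the proof. $\square$

*Proof of Proposition 2.* The bound $|U_s|\le1/b$ gives $|r-h(y)|=O(1/b)$.

For (a), if $i\in I_j$, then (6) gives $g_i(r)=g_i(f_j)-B_j/m+g_i(\Delta)$. By (7) and (2), the sum in (a) is $O(1/b)$.

For (c), the function $c+\sum_jf_j$ belongs to $\mathcal Q$ by (Q2). Hence $\delta(p)\le\|\sum_jB_j(y_j-z_j)\|+\|\Delta\|$, as required. In particular, $\delta(p)=O(m^{-1/2})$.

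For (b), let $q_l=\mathbb E[\hat Q\mid a_{I_l}]-\mathbb E\hat Q$ for each team $l$, and put $r^\circ=r-\Delta$. By (Q2) and (Q3), the function $Q'=c+f_j+\sum_{l\ne j}q_l$ belongs to $\mathcal Q$. Optimality of $\hat Q$ gives

$$\|r^\circ-\hat Q\|\le\|r^\circ-Q'\|+2\|\Delta\|.$$

The left side is $O(m^{-1/2})$, so $\|r^\circ-\hat Q\|^2\le\|r^\circ-Q'\|^2+O(1/(bm))$. Mean-zero functions of different teams are orthogonal. Therefore

$$\|r^\circ-\hat Q\|^2\ge\sum_l\|r_l-q_l\|^2,\qquad\|r^\circ-Q'\|^2=\|r_j-f_j\|^2+\sum_{l\ne j}\|r_l-q_l\|^2 .$$

After canceling the terms with $l\ne j$, Lemma 3 applies to $q_j$. For $i\in I_j$ we have $g_i(q_j)=g_i(\hat Q)$. Thus, by (7), the sum in (b) is $O(b^{-1/4})$. Taking $b$ large proves every claim. $\square$

The proofs of (b) and (c) use the reward only through (6). They therefore also apply at $p$ to any reward $r'$ with $\|r'-r\|=O(1/(b\sqrt m))$. We use this in Appendix B.3.

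### B.2 OMITTED PROOFS IN SECTION 4.2

With independent parameters, say that team $j$ has *drift* $A$ at a given time if $\sum_{i\in I_j}|G_i-A/m|\le\eta$. By Proposition 2, an admissible team has drift

$$(1-\nu)\,\partial_jh(z)+\nu F_j(z).\tag{11}$$

This remains true for convex combinations of critics' gradients.

**Lemma 4.** *Let $\alpha>0$ and $\ell\le1-\kappa$. Suppose that, for almost every $t\ge t_0$ with $z_j(t)<\ell$, team $j$ has a drift of at least $\alpha$. Then $\liminf_tz_j(t)\ge\ell-2\eta/\alpha$. Symmetrically, if $\ell\ge\kappa$ and there is a drift of at most $-\alpha$ whenever $z_j(t)>\ell$, then $\limsup_tz_j(t)\le\ell+2\eta/\alpha$.*

*Proof.* Define $\omega_i=m\int_{1/2}^{p_i}(dp/d\theta)^{-2}\,dp$. This maps $(\kappa,1-\kappa)$ increasingly onto $\mathbb R$, and $\dot\omega_i=mG_i$.

Suppose that $z_j<\ell$ on $(t_1,t]$, where $t_1\ge t_0$. The team average of $\int_{t_1}^t(\alpha-\dot\omega_i)_+$ is at most $\eta(t-t_1)$. By Markov's inequality, all but a fraction $2\eta/\alpha$ of the team satisfy

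$$\omega_i(t)\ge\omega_i(t_1)+\alpha(t-t_1)/2 .\tag{12}$$

First assume that $z_j\ge\ell$ at some time from $t_0$ on. For any later $t$ with $z_j(t)<\ell$, let $t_1$ be the last earlier time with $z_j\ge\ell$. The agents satisfying (12) have increased their probabilities, so $z_j(t)\ge\ell-2\eta/\alpha$.

Otherwise, take $t_1=t_0$. The probabilities of the agents satisfying (12) approach $1-\kappa$ uniformly as $t\to\infty$, which gives the same limiting bound. Relabeling the actions proves the symmetric statement. $\square$

*Proof of Proposition 3.* It suffices to prove the claim with $8\varepsilon$ in place of $\varepsilon$, for $\varepsilon<1/4$. At a cost of $\varepsilon$, replace $R$ by a piecewise linear interpolant with $R(0)=1$ and Lipschitz constant at most $\Lambda$, where $\Lambda\ge1$. Let $\rho=\varepsilon/\Lambda$, $\kappa\le\rho$ and $\eta=\min(\varepsilon\kappa,\varepsilon\rho^2/4)$. Apply Proposition 2 with two teams and

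$$h(y)=y_1-\varepsilon y_2,\qquad F_1(y)=\frac{2\,(R(y_2)-y_1)}{\rho\varepsilon},\qquad F_2(y)=\frac{\varepsilon(1-y_2)}{\max(y_2,\kappa)} .$$

This game does not depend on $\nu$. We show that the second team's mean settles near $\nu$, and that the first team's mean then settles near $R(\nu)$.

Team 2 is always admissible, since $F_2(z)\ge\varepsilon\kappa$ and $\partial_2h<0$. Its drift (11) equals $\varepsilon(\nu-z_2)/z_2$. Apply Lemma 4 with $\alpha=\varepsilon\rho$ at the levels $\nu-\rho$ and $\nu+\rho$. From some time on, $|z_2-\nu|\le2\rho$, and hence $|R(z_2)-R(\nu)|\le2\varepsilon$.

After that time, we consider two cases for team 1.

- If $z_1<R(\nu)-3\varepsilon$, then $F_1(z)>2/\rho>1=\partial_1h$. The team is admissible and has drift at least $1$.
- If $z_1>R(\nu)+3\varepsilon$, then $F_1(z)<-2/\rho$, so the team is again admissible. Moreover, $1-\Lambda\nu\le R(\nu)<1-3\varepsilon$, so $\nu>3\rho$. The drift is at most $1-2\nu/\rho<-1$.

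Lemma 4 gives $\limsup_t|z_1-R(\nu)|\le3\varepsilon+2\eta$. Since $h$ is linear, $|J-z_1|\le\varepsilon+\eta$. Therefore $\limsup_t|J-R(\nu)|\le5\varepsilon$.

Finally, the rewards lie in $[-2\varepsilon,1+\varepsilon]$ and are within $\eta$ of the additive function $h(y)$. The increasing affine map from this interval onto $[0,1]$ moves each value by at most $2\varepsilon$. It maps critics to critics, so it changes trajectories only by rescaling time. $\square$

### B.3 OMITTED PROOFS IN SECTION 4.3

Here $p$ is the shared probability and $G=\sum_iG_i$. Thus $J'(p)=\sum_ig_i(r)$ and $\dot p=p^2(1-p)^2G$.

*Proof of Proposition 4.* By (2), along the trajectory,

$$|G-J'(p)|\le\beta(p):=\frac{\nu\delta\sqrt n}{\sqrt{p(1-p)}} .$$

Let $\Phi$ be an antiderivative on $(0,1)$ of the continuous function $\operatorname{sign}(J')(|J'|-\beta)_+$. Wherever $\Phi'(p)\ne0$, the numbers $G$, $J'(p)$ and $\Phi'(p)$ have the same sign. Hence $\Phi(p(t))$ is nondecreasing. Also $|J'-\Phi'|\le\beta$, so the total variation of $J-\Phi$ is at most $\int_0^1\beta=\pi\nu\delta\sqrt n$. The claim follows. $\square$

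*Proof of Proposition 5.* It suffices to prove the claim with $3\varepsilon$ in place of $\varepsilon$, for $\varepsilon<1/6$. Let $h_0(y)=1-\frac2\pi\arcsin\sqrt y$. Choose $\kappa$ with $h_0(\kappa)\ge1-\varepsilon$, so that $h_0(1-\kappa)\le\varepsilon$. Let $h:[0,1]\to[0,1]$ be a nonincreasing $C^2$ function that equals $h_0$ on $[\kappa,1-\kappa]$. On that interval,

$$|h'(p)|=\frac1{\pi\sqrt{p(1-p)}}\ge\frac2\pi .$$

Take one team, $\eta=\varepsilon/\pi$ and $F=(1-\nu+\varepsilon)|h'|$. The pair $(\nu h,F)$ is $M$-regular with $M$ independent of $\nu$. The team is admissible throughout $[\kappa,1-\kappa]$, since $F\ge2\eta$ and $F-\nu h'=(1+\varepsilon)|h'|$. Write the reward (5) for this pair as $r=\nu h(y)+\Gamma$.

We will divide the reward by $\nu$, so we first make $\Gamma$ smaller and remove its mean exactly. For a constant $K$ chosen below, let

$$\Gamma'=\operatorname{clip}_{K/\sqrt n}(\Gamma),\qquad r'=\nu h(y)+\Gamma'-\mathbb E[\Gamma'\mid y].$$

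Under a shared policy, all joint actions with a given $y$ are equally likely. Hence $r'$ does not depend on $p$. We claim that

$$\|r'-r\|=O\big(1/(b\sqrt n)\big)\quad\text{for all }p\in[\kappa,1-\kappa].\tag{13}$$

Here $\mathbb EW_s=p^b$ exactly, so the constant term in (8) vanishes. The proof of Lemma 2 then gives $\|\Gamma-\Gamma^\circ\|=O(1/(b\sqrt n))$, where

$$\Gamma^\circ=F(p)\sum_s\chi_s(p)\Big(\frac{W_s-p^b}{bp^{b-1}}-(y-p)\Big).$$

Lemma 1(iii) gives $\mathbb E(\Gamma^\circ)^4=O_b(n^{-2})$. Since $|x-\operatorname{clip}_t(x)|\le x^2/t$, clipping $\Gamma^\circ$ at $K/\sqrt n$ changes it by $O_b(1/(K\sqrt n))$ in norm. Choose $K$, independently of $n$ and $\nu$, to make this at most $1/(b\sqrt n)$. Clipping is $1$-Lipschitz, so $\|\Gamma'-\Gamma^\circ\|=O(1/(b\sqrt n))$. Furthermore,

$$\mathbb E[W_s\mid y]=\prod_{l=0}^{b-1}\frac{ny-l}{n-l}=y^b+O_b(1/n).$$

Thus $\mathbb E[\Gamma^\circ\mid y]=O_b((y-p)^2+1/n)$, which has norm $O_b(1/n)$. Conditional expectation is a contraction, so (13) follows.

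By the remark after the proof of Proposition 2, its parts (b) and (c) hold for $r'$ at these policies, once $b$ and then $n$ are large.

Now consider the game $r'/\nu$, whose critics are those of $r'$ divided by $\nu$. Its return is $J(p)=\mathbb Eh(y)$, the Bernstein polynomial of $h$. This polynomial is nonincreasing and does not depend on $\nu$. Since $h\in C^2$, we have $J\to h$ and $J'\to h'$ uniformly as $n\to\infty$. On $[\kappa,1-\kappa]$, we obtain

$$G\ge(1-\nu)J'+F-\eta\ge\varepsilon|h'|-\eta-o(1)\ge\frac\varepsilon\pi-o(1),$$

$$\delta(p)\le\frac1\nu\Big((1+\varepsilon)|h'(p)|\sqrt{\frac{p(1-p)}n}+\frac\eta{\sqrt n}\Big)=\frac{1+2\varepsilon}{\pi\nu\sqrt n}.$$

For large $n$, the first bound proves (c), and the second proves (b).

The hypothesis on $\nu$ implies $n\ge C^2$. Choose $C\ge2K/\varepsilon$ large enough that all the requirements on $n$ hold and $|J-h|\le\varepsilon$. Then $|r'/\nu-h(y)|\le2K/(\nu\sqrt n)\le\varepsilon$, so the rewards lie in $[-\varepsilon,1+\varepsilon]$. The increasing affine map onto $[0,1]$ preserves the sign of $G$, decreases $\delta$, and moves returns by at most $\varepsilon$. The resulting game has $J(\kappa)\ge1-3\varepsilon$ and $J(1-\kappa)\le3\varepsilon$, which proves (a). $\square$
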